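\documentclass[10pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\div}{\operatorname{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \emph{#2.}}

\begin{document}
\title{A Sharp Noise Threshold for the Mean Field Optimal Control\\ of Coulomb and Riesz Swarms}
\author{Claude}
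\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study $N$ agents on the torus $\T^d$, $d\ge2$, that repel through the Riesz potential $|x|^{-s}$, $0<s<d$. They start from independent samples of a smooth positive density, feel a Gaussian noise of intensity $\nu_N\to\nu\in[0,1]$, and are steered individually at quadratic cost. We determine how much noise is needed for mean field optimal control to predict the cost correctly. Let $\nu_N^*=N^{-2/s}$, multiplied by $(\log N)^{1+2/s}$ if $s$ is an integer. If $s<1$ or $\nu_N\gg\nu_N^*$, the mean field cost is an asymptotic lower bound for the $N$-agent cost, and it is attained along every smooth positive trajectory. The values therefore converge whenever the mean field infimum can be restricted to such trajectories. If $s\ge1$ and $\nu_N\ll\nu_N^*$, the lower bound is false: for uniform initial data and a suitable smooth convex running cost, the mean field value grows linearly with the horizon, while the lower limit of the $N$-agent values stays bounded. For Coulomb repulsion in three dimensions the threshold is $N^{-2}\log^3N$.
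\end{abstract}

\section{Introduction}

Large groups of animals, cells or robots are commonly modelled as agents interacting through a potential. To steer such a group, one usually replaces it by its density and controls a partial differential equation \cite{FS,ACFK}. At the level of the agents, the dynamics on $\T^d=\R^d/\Z^d$ is
\begin{equation}\label{sde}
dX^i=-\frac1N\sum_{j\ne i}\nabla W(X^i-X^j)\,dt-F^i\,dt+\sqrt{2\nu_N}\,dB^i,\qquad i=1,\dots,N.
\end{equation}
With $\mu_t^N=\frac1N\sum_i\delta_{X^i_t}$, the value of the control problem is
\[
V_N(T)=\inf_F\ \E\int_0^T\Big[L(\mu^N_t)+\frac1{2N}\sum_i|F^i_t|^2\Big]dt .
\]
Its mean field counterpart has the aggregation-diffusion constraint
\begin{equation}\label{pde}
\partial_t\rho=\div\big((\nabla W\star\rho)\rho+F\rho\big)+\nu\Delta\rho,\qquad\rho|_{t=0}=\rho_0,
\end{equation}
and the value
\[
V(T)=\inf_{\rho,F}\int_0^T\Big[L(\rho_t)+\frac12\int_{\T^d}|F|^2d\rho_t\Big]dt .
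\]
Here the infimum runs over all measure-valued weak solutions (Definition~\ref{def}). We write $V^{\rm reg}(T)$ for the infimum over smooth pairs $(\rho,F)$ with $\rho>0$.

Carrillo, Pimentel and Voskanyan \cite{CPV} studied the optimality system of this problem for $\nu=1$ and $W\in C^{1,1}$. Among the potentials that motivate their work are the power laws $|x|^a/a-|x|^b/b$ with $a>b>-d$, which their hypothesis covers for $b\ge2$. When $b<0$ there is a question that comes before the optimality system: does the mean field problem describe the agents at all? We address it for the repulsive core $|x|^{-s}$, $s=-b$, in the whole range $0<s<d$. The answer depends on the noise.

\begin{theorem}[Sharp noise threshold]\label{main}
Assume the following.
\begin{enumerate}
\item[{\bf(A1)}] Potential: $d\ge2$, $0<s<d$, and $W$ is the periodic Riesz kernel. That is, $\hat W(0)=0$ and $\hat W(k)=c_{d,s}|k|^{s-d}$ for $k\neq0$, with $c_{d,s}>0$ such that $W-|x|^{-s}$ is smooth near $0$.
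\item[{\bf(A2)}] Data: $L$ is weakly continuous on $\cP(\T^d)$, the probability density $\rho_0$ is smooth and positive, and the $X^i_0$ are independent with law $\rho_0$.
\item[{\bf(A3)}] Noise: $\nu_N\in[0,1]$ and $\nu_N\to\nu$.
\end{enumerate}
Set $\nu_N^*=N^{-2/s}$ if $s\notin\mathbb N$, and $\nu_N^*=N^{-2/s}(\log N)^{1+2/s}$ if $s\in\mathbb N$.

\smallskip
\noindent{\rm(a)} Suppose that $s<1$ or that $\nu_N/\nu_N^*\to\infty$. For controls with bounded expected cost, the laws of $\mu^N$ are tight on $C([0,T];\cP(\T^d))$. Every limit $\rho$ is almost surely a weak solution of \eqref{pde}, with a control $F$ such that, along the converging subsequence,
\begin{equation}\label{liminf}
\E\int_0^T\!\!\int|F|^2d\rho_t\,dt\le\liminf\E\int_0^T\frac1N\sum_i|F^i|^2dt .
\end{equation}
Conversely, every smooth solution $(\rho,F)$ with $\rho>0$ is the limit in probability of controlled systems whose costs converge to its cost. In particular,
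\[
V(T)\le\liminf_{N\to\infty}V_N(T)\le\limsup_{N\to\infty}V_N(T)\le V^{\rm reg}(T).
\]

\noindent{\rm(b)} Suppose that $s\ge1$. There are a smooth positive probability density $\bar\rho$ and constants $c,C,T_0>0$, depending only on $d$ and $s$, with the following property. Let $\rho_0\equiv1$ and
\begin{equation}\label{cost}
L(\rho)=\sum_{k\in\Z^d}e^{-|k|^2}|\hat\rho(k)-\hat{\bar\rho}(k)|^2 .
\end{equation}
If $\nu=0$, then $V(T)\ge cT$ for $T\ge T_0$. If moreover $\theta:=\limsup\nu_N/\nu_N^*\le1$, then
\[
\liminf_{N\to\infty}V_N(T)\le C(1+\theta T)\qquad\text{for all }T>0 .
\]
Hence the lower bound in {\rm(a)} fails for large $T$ when $\theta$ is small, and in particular without noise.
\end{theorem}

\begin{remark}
Take the data in (b) and let $\nu_N\to0$. The mean field problem is then the same on both sides of the threshold. Yet $\liminf V_N(T)$ grows linearly in $T$ if $\nu_N\gg\nu_N^*$, and it is bounded if $\nu_N\ll\nu_N^*$. Above the threshold, (a) gives $V_N\to V$ whenever $V=V^{\rm reg}$, for instance when there is a smooth positive optimal pair. We do not prove that $V=V^{\rm reg}$ in general, and we do not identify the limit problem below the threshold.
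\end{remark}

For regular interactions, the mean field limit of optimal control holds both without noise \cite{FS,FLOS} and with it \cite{La}. For singular ones, Chen, Wang and Wang \cite{CWW} treat a regularized Newtonian attraction with controls in a bounded set of a Sobolev space. Bertucci, Lions and Souganidis \cite{BLS} study the control of the one-dimensional Dyson equation. The work closest to part (a) is that of Hess-Childs \cite{HC}. For fixed $\nu>0$ and $s<d-2$, it gives the corresponding large deviation upper bound, and a lower bound on a class of sufficiently regular paths. Its compactness comes from the term $\nu\iint(-\Delta W)$ in the energy balance. This term degenerates with $\nu$, disappears for the Coulomb kernel and has the wrong sign for $s>d-2$. Without control, the modulated energy method \cite{Du,Se,NRS} gives the mean field limit for well-prepared data with no noise at all. Part (b) shows that this does not carry over to optimal control, even for independent initial positions.

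The mechanism behind (b) is the following. At bounded cost, the controller can line the agents up along many thin chains, or sheets if $s$ is an integer larger than one, without changing the limiting density. The chains are under compression. If they are bent in the right way, they carry the mean field force as an arch carries a load, and a non-uniform density stays in place for free. This structure is unstable, and protecting it from the noise costs at most a constant times $\nu_N/\nu_N^*$ per unit time. That a dense chain behaves as a medium with a local pressure is well known; see for example \cite{HSST}.

To prove (a) we must exclude every microstructure that stores energy. We test the dynamics against the optimal transport from the coordinate projections of the swarm to the uniform measure. This shows that energy can hide at small scales only in flat structures which persist down to the distance between neighbours. The multiplier is inspired by Serre's proof of compensated integrability \cite{Sr}; see \cite{AT} for that theory in the setting of Riesz interactions. We then show that an agent in a flat structure has an unstable direction, and we bound from below the cost of keeping it there.

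Section~\ref{sec:setup} reduces the theorem to two propositions. The first is proved in Sections~\ref{sec:static} and~\ref{sec:dynamic}, and the second in Section~\ref{sec:chains}. Section~\ref{sec:proof} completes the proof.

\section{Set up and outline of the proof}\label{sec:setup}

Differences of points of $\T^d$ are represented by shortest vectors. The kernel $W$ is even and smooth away from $0$, and $|D^jW(x)|\le C_j|x|^{-s-j}$. Let $\Omega_N$ be the set of $X=(x_1,\dots,x_N)$ with distinct entries, and let $\mu_X$ be the empirical measure. We put
\begin{gather*}
x_{ij}=x_i-x_j,\qquad r_i=\min_{j\ne i}|x_{ij}|,\qquad\cN_\eta=\frac1N\#\{i:r_i\le\eta\},\\
H=\frac1{2N}\sum_{i\ne j}W(x_{ij}),\qquad\Lambda_i=\frac1N\sum_{j\ne i}|x_{ij}|^{-s-2}.
\end{gather*}
The interaction drift in \eqref{sde} is $-\nabla_iH$. For $U\in(\R^d)^N$ we write $\|U\|^2=\frac1N\sum_i|U_i|^2$. For a measure $\mu$ and a vector field $v$, let
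\[
\cE_r(\mu)=\iint_{0<|x-y|<r}\frac{d\mu\,d\mu}{|x-y|^s},\qquad
\cC(v,\mu)=\frac12\iint_{x\ne y}(v(x)-v(y))\cdot\nabla W(x-y)\,d\mu\,d\mu,
\]
and $\cE=\cE_\infty$. Finally, $l_N=\log N$ if $s\in\mathbb N$ and $l_N=1$ otherwise, so that $\nu_N^*=l_N(l_N/N)^{2/s}$.

\begin{definition}[Solutions]\label{def}
A \emph{controlled system} is a continuous adapted $\Omega_N$-valued solution of \eqref{sde}, on any filtered probability space, with $F$ progressively measurable and $\E\int_0^T\|F\|^2dt<\infty$.

A \emph{weak solution} of \eqref{pde} is a pair $\rho\in C([0,T];\cP(\T^d))$, $F\in L^2(d\rho_tdt)$ such that $\rho_t$ has no atoms for a.e.\ $t$, $\int_0^T\cE(\rho_t)dt<\infty$, and
\begin{equation}\label{weak}
\int\varphi\,d(\rho_t-\rho_0)=\int_0^t\Big[\int(\nu\Delta\varphi-F\cdot\nabla\varphi)\,d\rho_\tau-\cC(\nabla\varphi,\rho_\tau)\Big]d\tau
\end{equation}
for all $t$ and all $\varphi\in C^\infty(\T^d)$.
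\end{definition}

The only obstacle to passing to the limit in \eqref{weak} is concentration of energy near the diagonal. The first proposition rules it out.

\begin{proposition}[Non-concentration of the energy]\label{prop:nc}
Assume {\bf(A1)--(A3)}. There are $\alpha,C>0$, depending only on $d,s,\rho_0$, such that the following hold for all $r,T>0$.
\begin{enumerate}
\item[(i)] Every weak solution satisfies
$\int_0^T\cE_r(\rho_t)\,dt\le Cr^\alpha\big(1+T+\int_0^T\!\int|F|^2d\rho_tdt\big)$.
\item[(ii)] If $s<1$ or $\nu_N/\nu_N^*\to\infty$, then controlled systems with $\E\int_0^T\|F\|^2dt\le A$ satisfy
\[
\limsup_{N\to\infty}\E\int_0^T\cE_r(\mu^N_t)\,dt\le Cr^\alpha(1+T+A).
\]
\end{enumerate}
\end{proposition}

The second proposition provides the competitor for part (b).

\begin{proposition}[Holding a non-uniform density]\label{prop:hold}
Assume {\bf(A1)--(A3)}, $s\ge1$ and $\rho_0\equiv1$. There are a smooth, positive, non-constant probability density $\bar\rho$ and a constant $C$, depending only on $d$ and $s$, such that for the cost \eqref{cost} and $\theta=\limsup\nu_N/\nu_N^*\le1$ we have $\liminf V_N(T)\le C(1+\theta T)$ for all $T$.
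\end{proposition}

\section{A transport inequality for the interaction energy}\label{sec:static}

In this section $\mu$ is either a non-atomic probability measure with $\cE(\mu)<\infty$, or $\mu=\mu_X$ with $X\in\Omega_N$.

Let $\emptyset\ne I\subset\{1,\dots,d\}$, and let $\pi_I$ be the projection onto $\R^I\subset\R^d$. An \emph{$I$-plan} for $\mu$ is the law of a pair $(x,\zeta)\in\T^d\times\R^I$ such that $x$ has law $\mu$ and $\pi_Ix+\zeta$ is uniform on $\R^I/\Z^I$. Its \emph{cost} is $\frac12\E|\zeta|^2$ and its \emph{field} is $w(x)=\E[\zeta\,|\,x]$. Let $\Psi_I(\mu)$ be the least cost. We refer to \cite{CE,Vi} for the standard facts on optimal plans used below.

We call a field $w$ \emph{$I$-monotone} if $|w|\le\sqrt d$ and
\[
m_I[w](x,x'):=(w(x)-w(x'))\cdot(x-x')+|\pi_I(x-x')|^2\ge0
\]
for $\mu\otimes\mu$-a.e.\ pair with $|x-x'|<1/4$. Optimal plans have monotone support, so their fields are $I$-monotone. For $I$-monotone $w$, set
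\[
\cM_I[w]=\iint_{0<|x-x'|<1/4}\frac{m_I[w](x,x')}{|x-x'|^{s+2}}\,d\mu\,d\mu .
\]
Since $\nabla W(z)=-sz|z|^{-s-2}+O(1)$, we have
\begin{equation}\label{virial}
\cC(w,\mu)\le-\frac s2\,\cM_I[w]+C(1+\cE(\mu)).
\end{equation}
Let $\cM_I(\mu)$ be the infimum of $\cM_I[w]$ over the fields of optimal $I$-plans, and let $\cM=\sum_I\cM_I$. By stability of optimal plans, $\cM$ is lower semicontinuous. We also note that
\begin{equation}\label{lsc}
\cM_I(\mu)\le\liminf_n\cM_I[w_n]
\end{equation}
whenever the $w_n$ are $I$-monotone fields of $I$-plans for $\mu$ whose costs tend to $\Psi_I(\mu)$. Indeed, along a subsequence the plans converge to an optimal one, and $w_n$ converges to its field weakly in $L^2(\mu)$. The integrals over $\{\eps<|x-x'|<1/4\}$ then converge, and the integrands are nonnegative.

We shall use the following \emph{splitting fact}: a probability density on $\R^k$ bounded by $1/m$ is the average of two probability measures whose barycentres differ by a vector $b$ with $|b|\ge cm^{1/k}$. To see this, observe that the cube of volume $m/2$ centred at the coordinate medians has probability at most $1/2$. So some coordinate has mean deviation at least $cm^{1/k}$ from its median, and we cut there.

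\begin{lemma}\label{lem:spread}
Let $w$ be the field of an optimal $I$-plan for $\mu$.
\begin{enumerate}
\item[(i)] If $Q$ is a Borel set of diameter less than $1/8$, there is a unit vector $e\in\R^I$ such that
\[
\iint_{Q\times Q}m_I[w]\,d\mu\,d\mu\ge c\,\mu(Q)^{1/|I|}\iint_{Q\times Q}|e\cdot(x-x')|\,d\mu\,d\mu .
\]
\item[(ii)] If $\mu=\mu_X$, then for each $i$ there is a unit vector $e\in\R^I$ such that $m_I[w](x_i,x_j)\ge cN^{-1/|I|}|e\cdot x_{ij}|$ for all $j$ with $|x_{ij}|<1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $m=\mu(Q)>0$. Lift $Q$ to $\R^d$, condition on $x\in Q$, and put $y=\pi_Ix+\zeta$. The law of $y$ has density at most $1/m$. Split it as above and let $e=b/|b|$. Split the law of $x$ into two halves at a median of $e\cdot x$. The barycentres of these halves differ by a vector $a$ with
\[
a\cdot e=2\,\E|e\cdot x-\text{median}|\ge\E|e\cdot(x-x')|,
\]
where $x'$ is an independent copy of $x$. Coupling corresponding halves independently gives $\E[(x-\E x)\cdot(y-\E y)]=a\cdot b/4$. By optimality, the original coupling maximizes this covariance, and the left-hand side in (i) is $2m^2$ times its covariance.

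(ii) Given $x=x_i$, the law of $y$ has density at most $N$. Let $\bar y_i$ be its barycentre, and $\bar y_i\pm b/2$ those of its halves. Lift $x_j$ next to $x_i$. Monotonicity of the plan gives $(y-\bar y_j)\cdot x_{ij}\ge0$ almost surely. Averaging over each half, we get $(\bar y_i-\bar y_j)\cdot x_{ij}\ge|b\cdot x_{ij}|/2$.
\end{proof}

Put $\cB(\mu)=0$ if $\mu$ is non-atomic or if $s<1$. Otherwise let
\[
\cB(\mu_X)=\frac1{N^2}\sum_ir_i^{-s}\quad(s\notin\mathbb N),\qquad
\cB(\mu_X)=\frac1{N^2}\sum_ir_i^{-s}\log_+\frac1{r_i}\quad(s\in\mathbb N).
\]

\begin{proposition}\label{prop:static}
There are $\alpha,C>0$, depending only on $d$ and $s$, such that
\[
\cE_r(\mu)\le Cr^\alpha(1+\cM(\mu))+C\cB(\mu)\qquad\text{for all }r>0.
\]
\end{proposition}

\begin{proof}
Let $\ell=\lfloor s\rfloor$, so that $s<\ell+1\le d$, and let $\mathcal K=1+\cE(\mu)+\cM(\mu)$, which we may assume finite. Fix $\kappa\in(s,\ell+1)$. Then fix $\delta>0$ so small that
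\[
\alpha:=\min\Big\{\delta,\ (1-\delta)\kappa-s,\ (1-\delta)\Big(s+2-\frac\kappa{\ell+1}\Big)-s-1\Big\}>0 .
\]

\step1{The energy at scale $r$}
Let $\psi\ge0$ be a nonzero smooth radial function on $\R^{d+2}$, supported in the ball of radius $1/2$. Let $g$ be the restriction of $\psi\star\psi$ to $\R^d$. Then $g\ge0$, $g(0)>0$, and $\hat g(k)=2\pi\int_{|k|}^\infty\hat\psi(t)^2t\,dt$ is radially nonincreasing. For any orthogonal projection $P$ of rank $\ell$, the kernel
\[
g_P(z)=\div\big(g(z)Pz\big)=\ell g(z)+Pz\cdot\nabla g(z)
\]
is therefore positive definite: its Fourier transform is $-Pk\cdot\nabla\hat g(k)\ge0$. For small $r$, write $z=(x-y)/r$ and $f(r)=r^{-s}\iint_{x\ne y}g(z)\,d\mu\,d\mu$. Then
\begin{equation}\label{deriv}
rf'(r)+(s-\ell)f(r)=-r^{-s}\iint_{x\ne y}\big(\ell g+z\cdot\nabla g\big)\,d\mu\,d\mu .
\end{equation}

\step2{Localization}
We bound the right-hand side of \eqref{deriv} from above. If $\mu=\mu_X$, we first discard the points with $r_i>r$, which do not contribute. Divide $\T^d$ into cubes of side $R=1/\lceil r^{\delta-1}\rceil$. By averaging over translations, we can place the grid so that pairs lying in different cubes contribute at most $C(r/R)\cE\le Cr^\alpha\mathcal K$. Let $Q$ range over the cubes, with the discarded points removed. Those with $\mu(Q)\le R^\kappa$ contribute at most $Cr^{-s}R^\kappa\le Cr^\alpha$ in total.

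Now let $\mu(Q)>R^\kappa$. For $|I|=\ell+1$, let $w_I$ be the field of an optimal plan with $\cM_I[w_I]\le\cM_I(\mu)+1$. Let $e_I\in\R^I$ be given by Lemma~\ref{lem:spread}(i). By the Cauchy--Binet formula, every subspace of dimension $\ell+1$ projects onto some $\R^I$ with all singular values at least $c$. It thus contains a unit vector $z$ with $|e_I\cdot z|\ge c$. By the min-max principle, the form $\sum_I|e_I\cdot z|^2$ has at most $\ell$ eigenvalues below $c^2$. Hence there is an orthogonal projection $P$ of rank $\ell$ such that $|z-Pz|\le C\sum_I|e_I\cdot z|$ for all $z$. Consequently
\[
\ell g+z\cdot\nabla g\ge g_P(z)-C\sum_I|e_I\cdot z| .
\]
The integral of $g_P$ over $Q\times Q$ is nonnegative. The diagonal accounts for $\ell g(0)\mu(Q)/N$ of it if $\mu=\mu_X$, and for nothing otherwise. By Lemma~\ref{lem:spread}(i), the terms $|e_I\cdot z|$ contribute, over all these cubes, at most
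\[
Cr^{-s-1}R^{-\kappa/(\ell+1)}R^{s+2}\mathcal K\le Cr^\alpha\mathcal K .
\]
With the convention $\cN_r=0$ for non-atomic $\mu$, we have shown that
\begin{equation}\label{ode}
rf'(r)+(s-\ell)f(r)\le Cr^\alpha\mathcal K+C\ell\,r^{-s}\cN_r/N\qquad\text{for }r\le r_*(d,s).
\end{equation}

\step3{Integration}
Since $\int_0^{r_*}f\,dr/r\le C\cE<\infty$, we have $\liminf_{r\to0}f(r)=0$. Multiplying \eqref{ode} by $r^{s-\ell-1}$ and integrating gives
\[
f(r)\le Cr^\alpha\mathcal K+\frac C{N^2}\sum_{r_i\le r}r_i^{-s}\Big(\frac{r_i}r\Big)^{s-\ell},
\]
where the sum is absent if $\ell=0$ or if $\mu$ is non-atomic. For small $r$ it follows that
\[
\cE_r\le C\int_0^{Cr}f(t)\,\frac{dt}t\le Cr^\alpha\mathcal K+C\cB .
\]
Using $\cE\le\cE_r+r^{-s}$ with one fixed small $r$, we obtain $\cE\le C(1+\cM+\cB)$. The claim follows for all $r$.
\end{proof}

\section{Estimates along controlled trajectories}\label{sec:dynamic}

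We first exclude collisions. Fix $N$ and let $\delta=\min_ir_i$ be small. We have $\cC(w,\mu_X)=\frac1N\sum_iw(x_i)\cdot\nabla_iH$. So \eqref{virial} and Lemma~\ref{lem:spread}(ii), summed over the sets $I$ with one element, give $|\nabla H|\ge c_N\delta^{-s-1}$. Since $|\Delta H|\le C_N\delta^{-s-2}$, we get $\nu_N\Delta H-\frac12|\nabla H|^2\le C_N$ on $\Omega_N$. It\^o's formula for $H$ now shows that \eqref{sde} has a global solution in $\Omega_N$ when $F=0$ or $F$ is a smooth feedback. It also shows that every controlled system satisfies
\[
\sup_t\E H(X_t)+\E\int_0^T|\nabla H|^2dt<\infty .
\]
In particular, the quantity
\[
\Gamma=1+T+\E\int_0^T\big(\cE(\mu^N_t)+\|F\|^2\big)dt
\]
is finite. For a weak solution we put $\Gamma=1+T+\int_0^T(\cE(\rho_t)+\int|F|^2d\rho_t)\,dt$. In the rest of this section, constants depend only on $d,s,\rho_0$.

\begin{lemma}\label{lem:mor}
Weak solutions satisfy $\int_0^T\cM(\rho_t)\,dt\le C\Gamma$. Controlled systems satisfy
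\[
\E\int_0^T\cM(\mu^N_t)\,dt\le C\Gamma,\qquad\nu_N\,\E\int_0^T\cN_\eta(X_t)\,dt\le C\eta N^{1/d}\,\Gamma\quad(\eta>0).
\]
\end{lemma}

\begin{proof}
\step1{Weak solutions}
Fix $I$, and let $G_\eta$ be the Gaussian kernel of variance $\eta^2$. Let $\phi_t$ be the Kantorovich potential of mean zero for $\Psi_I(\rho_t\star G_\eta)$. The marginals are positive, so $\phi_t$ is unique, and it depends continuously on $t$ in the uniform norm. Put $\varphi_t=\phi_t\star G_\eta$ and $w_t=-\nabla\varphi_t$. As $\frac12|\pi_Ix|^2-\varphi_t$ is convex, $w_t$ is $I$-monotone and $\Delta\varphi_t\le d$. By Kantorovich duality,
\[
\Psi_I(\rho_{t'}\star G_\eta)-\Psi_I(\rho_t\star G_\eta)\le\int\varphi_{t'}\,d(\rho_{t'}-\rho_t).
\]
We apply \eqref{weak}, sum over a partition of $[0,T]$ and let its mesh tend to zero. This gives
\[
-C\le\int_0^T\Big[\nu d+\sqrt d\int|F|\,d\rho_t+\cC(w_t,\rho_t)\Big]dt,
\]
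so $\int_0^T\cM_I[w_t]\,dt\le C\Gamma$ by \eqref{virial}. Now $w_t$ is the field of the plan $\zeta=\eta\pi_I\xi-\nabla\phi_t(x+\eta\xi)$, where $\xi$ is a standard Gaussian vector. Its cost tends to $\Psi_I(\rho_t)$ as $\eta\to0$. We conclude by \eqref{lsc} and Fatou's lemma.

\step2{Controlled systems}
Regard $\Phi(X)=N\Psi_I(\mu_X)$ as a periodic function on $\R^{dN}$. Then
\begin{equation}\label{theta}
\Theta(X):=\frac12\sum_i|\pi_Ix_i|^2-\Phi(X)=\max\sum_i\E\Big[x_i\cdot y_i-\frac12|y_i|^2\Big],
\end{equation}
where the maximum is over laws of $y_i\in\R^I$ whose average is uniform modulo $\Z^I$. Let $\Phi_\eta(X)=\E\Phi(X+\eta\xi)$ with $\xi$ standard Gaussian in $\R^{dN}$, and define $\Theta_\eta$ likewise.

The function $\Theta_\eta$ is convex and symmetric in the $x_i$. Comparing its gradients at $X$ and at the point with $x_i,x_j$ exchanged shows that $w(x_i):=-\nabla_i\Phi_\eta(X)$ is $I$-monotone. Where $\Phi$ is differentiable, $-\nabla\Phi$ is the field of an optimal plan. So, as in Step 1, $w$ is the field of a plan for $\mu_X$ whose cost tends to $\Psi_I(\mu_X)$ as $\eta\to0$. It\^o's formula for $\Phi_\eta/N$ and \eqref{virial} give
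\begin{equation}\label{ito}
\E\int_0^T\Big(\frac s2\cM_I[w]+\frac{\nu_N}N\Delta\Theta_\eta\Big)dt\le C\Gamma .
\end{equation}
The first estimate follows by letting $\eta\to0$.

\step3{The Laplacian counts close pairs}
Let $I=\{1,\dots,d\}$. By \eqref{ito}, it remains to prove $\Delta\Theta_\eta\ge c\eta^{-1}N^{1-1/d}\cN_\eta$. Gaussian integration by parts and convexity give
\[
\Delta\Theta_\eta(X)=\eta^{-1}\E\big[\xi\cdot\nabla\Theta(X+\eta\xi)\big]\ge\eta^{-2}\,\E\big[\Theta(X+\eta\xi)-\Theta(X)\big].
\]
Choose a maximal family of disjoint pairs $\{i,j\}$ with $|x_{ij}|\le\eta$, and lift the two points of each pair next to each other. The unpaired points with $r_i\le\eta$ are $\eta$-separated, and each is within $\eta$ of a paired point. So there are at least $cN\cN_\eta$ pairs.

Take optimal laws in \eqref{theta} at $X$. For a pair, let $b_0=\E y_i-\E y_j$. The average of the laws of $y_i$ and $y_j$ has density at most $N/2$, so it splits into halves with $|b|\ge cN^{-1/d}$. To build a competitor at $X+\eta\xi$, we may give $i$ and $j$ either the two original laws or these two halves, in either order. Hence $\E[\Theta(X+\eta\xi)-\Theta(X)]$ is at least the sum over the pairs of
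\[
\frac12\,\E\max_{b'\in\{b_0,b\}}\big|(x_{ij}+\eta(\xi_i-\xi_j))\cdot b'\big|-\frac12\,x_{ij}\cdot b_0 .
\]
Since $|x_{ij}|\le\eta$, each term is at least $c\eta|b|$: use $b'=b_0$ if $|b_0|\ge|b|/2$, and $b'=b$ otherwise.
\end{proof}

The threshold comes from the next lemma.

\begin{lemma}\label{lem:noise}
If $\nu_N>0$ and $0<\eta\le1$, every controlled system satisfies
\[
\E\int_0^T\frac1{N^2}\sum_{r_i\le\eta}r_i^{-s}\,dt\le C\Gamma\Big(\eta N^{1/d}+\frac{\eta^2}{\nu_N}\Big).
\]
\end{lemma}

\begin{proof}
Call $i$ \emph{unstable} if the Hessian $D_i^2H$ in the variable $x_i$ has an eigenvalue at most $-s\Lambda_i/2$, and \emph{stable} otherwise. Note that $N^{-1}r_i^{-s}\le r_i^2\Lambda_i$.

\step1{Stable agents}
For a unit vector $e$, let
\[
S_i(e)=\frac1N\sum_{0<|x_{ij}|<1/4}\frac{(e\cdot x_{ij})^2}{|x_{ij}|^{s+4}} .
\]
Then $e\cdot D^2_iH\,e\le s(s+2)S_i(e)-s\Lambda_i+C$. A stable agent therefore has $\Lambda_i\le C(1+\min_eS_i(e))$. Lemma~\ref{lem:spread}(ii) with $|I|=d$, together with $|e\cdot x_{ij}|\ge r_i(e\cdot x_{ij})^2/|x_{ij}|^2$, gives $\cM\ge cN^{-1-1/d}\sum_ir_i\min_eS_i(e)$. Hence
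\[
\frac1{N^2}\sum_{\text{stable},\ r_i\le\eta}r_i^{-s}\le C\eta^2+C\eta N^{1/d}\cM,
\]
and Lemma~\ref{lem:mor} bounds this contribution.

\step2{Unstable agents}
Let $G$ be the probability density proportional to $e^{-H/\nu_N}$. Fix $i$ and a unit vector $e$, and write $'$ for $e\cdot\nabla_i$. With $\vartheta(t)=\min(t_+,1)$, put
\[
\chi=\frac{r_i}{2\eta}\,\vartheta\Big(2-\frac{r_i}\eta\Big)\,\vartheta\Big(-\frac{4H''}{s\Lambda_i}\Big).
\]
Then $0\le\chi\le1$ and $\chi^2H''\le0$. Since $|D^2_iH|\le C\Lambda_i$ and $|D_i^3H|+|\nabla_i\Lambda_i|\le C\Lambda_i/r_i$, we have $|\chi'|\le C\eta^{-1}\mathbf 1_{r_i\le2\eta}$. For $u\in C_c^\infty(\Omega_N)$, expand $\int(2\nu_Nu'-\chi^2H'u)^2G\ge0$ and integrate the cross term by parts:
\begin{align*}
4\nu_N^2\int u'^2G&\ge\int\big[(2\chi^2-\chi^4)H'^2-4\nu_N\chi\chi'H'-2\nu_N\chi^2H''\big]u^2G\\
&\ge\int\big[-2\nu_N\chi^2H''-4\nu_N^2\chi'^2\big]u^2G .
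\end{align*}
If $i$ is unstable, then $H''\le-s\Lambda_i/4$ for all $e$ in a spherical cap of fixed size. Averaging over $e$ and summing over $i$, we find
\[
\int\mathcal Vu^2G\le\nu_N\int|\nabla u|^2G,\qquad
\mathcal V=\frac N{\eta^2}\Big(\frac c{N^2}\sum_{\text{unstable},\ r_i\le\eta}r_i^{-s}-C\nu_N\cN_{2\eta}\Big).
\]

We now use a standard argument from hydrodynamic limits \cite[Appendix 1]{KL}. Let $\mathbb Q$ be the law of the uncontrolled process started from $G$. This process is reversible and does not leave $\Omega_N$. The Feynman--Kac formula, applied on relatively compact subdomains of $\Omega_N$, gives $\E_{\mathbb Q}\exp\int_0^T\mathcal V\,dt\le1$. By Girsanov's theorem and $H\ge-CN$, the entropy of the law of the controlled system relative to $\mathbb Q$ is at most
\[
N\int\rho_0\log\rho_0+\frac{\E H(X_0)+CN}{\nu_N}+\frac N{4\nu_N}\E\int_0^T\|F\|^2dt\le\frac{CN\Gamma}{\nu_N}.
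\]
The entropy inequality yields $\E\int_0^T\mathcal V\,dt\le CN\Gamma/\nu_N$. Lemma~\ref{lem:mor} controls the term $\nu_N\cN_{2\eta}$, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nc}]
We claim that in case (ii), $\E\int_0^T\cB\,dt=o(1)\Gamma$. For $s<1$ this is trivial. For $s\ge1$, let $\eta_N=\omega_N(l_N/N)^{1/s}$ with $\omega_N\to\infty$ slowly. Agents with $r_i>\eta_N$ contribute at most $N^{-1}\eta_N^{-s}$ to $N^{-2}\sum r_i^{-s}$. If $s\notin\mathbb N$, we apply Lemma~\ref{lem:noise} with $\eta=\eta_N$. If $s\in\mathbb N$, we write
\[
\cB=\int_0^1\frac1{N^2}\sum_{r_i\le\eta}r_i^{-s}\,\frac{d\eta}\eta
\]
and apply the lemma with $\min(\eta,\eta_N)$. In both cases
\[
\E\int_0^T\cB\,dt\le C\Gamma\Big(l_N\eta_NN^{1/d}+\omega_N^2\frac{\nu_N^*}{\nu_N}+\omega_N^{-s}\Big).
\]
This is $o(1)\Gamma$ if $\omega_N$ grows slowly enough, because $s<d$.

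Proposition~\ref{prop:static} and Lemma~\ref{lem:mor} now give $\E\int_0^T\cE_r\,dt\le(Cr^\alpha+o(1))\Gamma$. Using $\cE\le\cE_r+r^{-s}$ with one fixed small $r$, we get $\Gamma\le C(1+T+A)$ for large $N$. This proves (ii). The proof of (i) is the same, with $\cB=0$.
\end{proof}

\section{Holding a non-uniform swarm}\label{sec:chains}

Here $s\ge1$. The agents will be placed on surfaces of dimension $k\le d-1$, where
\[
(k,\sigma)=(1,s)\quad\text{if }s\notin\mathbb N,\qquad(k,\sigma)=(s,1)\quad\text{if }s\in\mathbb N .
\]
The surfaces are generated by a curve $\gamma=p\,e_1+q\,e_d$, where $p-\mathrm{id}$ and $q-\mathrm{id}$ are smooth $1$-periodic functions and $p'>0$. Such a curve defines a diffeomorphism of $\T^d$,
\[
Y(\xi)=\big(p(\xi_1),\xi_2,\dots,\xi_{d-1},\xi_d+q(\xi_1)\big).
\]
It pushes the Lebesgue measure to the density $\rho(x_1)$ given by $\rho(p)=1/p'$. We write $h=W\star\rho$, which is also a function of $x_1$.

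\begin{lemma}\label{lem:force}
Let $\Sigma=(n^{-1}\Z/\Z)^k\times(M^{-1}\Z/\Z)^{d-k}$ and $N=n^kM^{d-k}$. Let $n\to\infty$ with $n^sl_n/N\to\kappa\in(0,\infty)$. In the configuration $Y(\Sigma)$, the agent at $Y(\xi)$ has
\[
\nabla_iH=h'(p)\,e_1+c_0\kappa\big(|\gamma'|^{-\sigma-2}\gamma'\big)'+o(1),
\]
evaluated at $\xi_1$, with $c_0=c_0(s)>0$. The error is uniform in $\xi$ and over $C^\infty$-compact families of curves.
\end{lemma}

\begin{proof}
Note that $M\to\infty$ and $M/n\to0$. Since $\Sigma$ is a group,
\[
\nabla_iH=\frac1N\sum_{z\in\Sigma\setminus0}K(z),\qquad K(z)=\frac12\sum_\pm\nabla W\big(Y(\xi)-Y(\xi\pm z)\big).
\]
With $W_0=|x|^{-s}$, Taylor's formula gives
\[
K(z)=K_0(z)+O(|z|^{1-s}),\qquad K_0(z)=-\tfrac12z_1^2\,D^2W_0(DY(\xi)z)\,\gamma'' .
\]
In particular $|K(z)|\le C|z|^{-s}$. Write $z=(z',z'')\in\T^k\times\T^{d-k}$.

The terms with $z''\ne0$ and $|z|<r$ contribute $O(r^{d-s})$, by comparison with the integral over their lattice cells. So the sum over $z''\ne0$ converges, as a Riemann sum, to $\int K\,dz=h'(p)e_1$.

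In the sum over $z''=0$, the remainder $O(|z|^{1-s})$ contributes $o(n^sl_n/N)=o(1)$. If $s\notin\mathbb N$, then by homogeneity the contribution of $K_0$ tends to
\[
-\kappa\sum_{j\ge1}j^{-s}\,D^2W_0(\gamma')\gamma''=\kappa s\sum_{j\ge1}j^{-s}\,\big(|\gamma'|^{-s-2}\gamma'\big)' .
\]
If $s=k$, then $K_0$ is even and homogeneous of degree $-k$ on $\R^k$. Its contribution tends to
\[
\kappa\int_{S^{k-1}}K_0=-\kappa\int_{\R^{k-1}}D^2W_0(\gamma'+\tilde z)\,\gamma''\,d\tilde z=c_0\kappa\big(|\gamma'|^{-3}\gamma'\big)' .
\]
Here $\tilde z$ ranges over the span of $e_2,\dots,e_k$. The components in that span vanish by oddness, and $\int W_0(y+\tilde z)\,d\tilde z=c_0/|y|$ for $y$ orthogonal to it.
\end{proof}

We next choose the curve so that the two forces cancel.

\begin{lemma}\label{lem:arch}
There are $a>0$ and a curve as above, with non-constant density $\bar\rho$, such that
\begin{equation}\label{arch}
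h'(p)\,e_1+a\big(|\gamma'|^{-\sigma-2}\gamma'\big)'=0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $u=|\gamma'|^{-\sigma}$, $v=q'|\gamma'|^{-\sigma-2}$ and $\lambda=\sigma/(a(\sigma+1))$. Taking scalar products with $e_d$ and with $\gamma'$, we see that \eqref{arch} holds exactly when $v$ and $u+\lambda h(p)$ are constant. Near $(p',q')=(1,1)$ the change of variables is invertible:
\[
q'=Q(u,v)=vu^{-1-2/\sigma},\qquad p'=P(u,v)=(u^{-2/\sigma}-Q^2)^{1/2}.
\]
At the base point, $\partial_uP=2^{\sigma/2}>0$.

Let $\mathcal X$ be the space of even continuous functions on $\T$ with mean zero. The map $(u,v)\mapsto(1/P,Q/P)$ is a local diffeomorphism. So for small $f\in\mathcal X$ the implicit function theorem gives constants $u_f,v_f$, smooth in $f$, such that
\[
\int_\T\frac1P(u_f-f,v_f)\,dx=\int_\T\frac QP(u_f-f,v_f)\,dx=1 .
\]
Their derivatives at $f=0$ vanish, because $f$ has mean zero. Hence $\mathcal G(f)=1/P(u_f-f,v_f)-1$ is a smooth map into $\mathcal X$, with $\mathcal G(0)=0$ and $D\mathcal G(0)=2^{\sigma/2}\mathrm{Id}$.

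Convolution with $W$ is compact on $\mathcal X$, and it has the algebraically simple eigenvalue $\hat W(e_1)>0$, with eigenfunction $\cos2\pi x$. By the theorem on bifurcation from a simple eigenvalue \cite{CR}, the equation $f=\lambda W\star\mathcal G(f)$ has small solutions $f\ne0$ with $\lambda$ near $2^{-\sigma/2}/\hat W(e_1)$. They are smooth, since convolution with $W$ gains $d-s$ derivatives.

Set $\bar\rho=1+\mathcal G(f)$, so that $\lambda h=f$. Define $p$ by $p^{-1}(x)=\int_0^x\bar\rho$, and $q$ by $q'=Q(u_f-f(p),v_f)$. The two integral conditions make $p-\mathrm{id}$ and $q-\mathrm{id}$ periodic. Finally $v=v_f$ and $u+\lambda h(p)=u_f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hold}]
Fix the curve of Lemma~\ref{lem:arch}, let $\kappa=a/c_0$, and fix $0<\beta<\min(1,d-s)$. In Steps 1--4 we construct a path $Z$ from $X_0$ to $Y(\Sigma)$ with bounded action $\int(\|\dot Z\|^2+\|\nabla H(Z)\|^2)\,dt$. In Step 5 we follow it in the presence of noise. For that purpose we keep track of the minimal distance in $Z$ and of $\Lambda=\max_i\Lambda_i(Z)$.

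\step1{Choice of $N$}
For each large $M$, let $n_*$ be the real solution of $n_*^{s-k}l_{n_*}=\kappa M^{d-k}$. Choose $J$ with $1\le2^{-dJ}n_*/M<2^d$, and let $n$ be the least multiple of $2^{(d-k)J}$ above $n_*$. Then $n/n_*\to1$, so Lemma~\ref{lem:force} applies with $N=n^kM^{d-k}$. Moreover
\[
\nu_N^*\asymp N/n^{s+2}\asymp l_n/n^2,\qquad\nu_N^*\le N^{-2/d}.
\]
For $0\le j\le J$ let $n_j=2^{-(d-k)j}n$ and $M_j=2^{kj}M$. Then $n_j\ge M_j$ and $n_j^kM_j^{d-k}=N$. A \emph{$j$-stack} consists of one translate of $(n_j^{-1}\Z/\Z)^k$ on each torus $\T^k\times\{z''\}$, $z''\in(M_j^{-1}\Z/\Z)^{d-k}$. Thus $\Sigma_0=\Sigma$ is a $0$-stack.

Each translate in a $j$-stack $\Sigma_j$ is a union of $2^{k(d-k)}$ cosets of $(n_{j+1}^{-1}\Z/\Z)^k$. Label them by $\iota\in\{0,\dots,2^k-1\}^{d-k}$, and shift the coset $\iota$ by $(0,w\iota)$. As $w$ runs from $0$ to $1/M_{j+1}$, this gives a path $\Sigma_j(w)$ from $\Sigma_j$ to a $(j+1)$-stack $\Sigma_{j+1}$.

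Let $A$ be the linear automorphism of $\T^d$ obtained by taking $p=q=\mathrm{id}$ in $Y$. Since $n_J\asymp M_J\asymp N^{1/d}$, the configuration $A\Sigma_J$ is $cN^{-1/d}$-separated. It is also within $CN^{-1/d}$ of the Lebesgue measure in the quadratic Wasserstein distance $d_2$.

\step2{From $X_0$ to $A\Sigma_J$}
Let $\eps>0$ be small and $r_0=N^{-1/d-\eps}$. For $K=K(\eps)$ large, the following hold with probability tending to one:
\begin{itemize}
\item no ball of radius $N^{\eps/2}r_0$ contains more than $K$ points of $X_0$;
\item $\min_ir_i\ge N^{-3/d}$, and $\cN_r(X_0)\le CN^{1+\eps}r^d$ for all $r$;
\item $d_2(\mu_{X_0},1)\le N^{-1/d+\eps}$.
\end{itemize}
The first two follow from union bounds and Markov's inequality at dyadic $r$. The third is a standard matching estimate \cite{GS}. We work on this event.

For $r=2^{-m}r_0$, $m\ge0$, join two points of $X_0$ if their distance is at most $10Kr$. The resulting $r$-clusters have at most $K$ points. Rank the points of each cluster $0,1,\dots$ by their first coordinate in a local lift, and set $Z^r_i=x_i+r\,\mathrm{rank}(i)\,e_1$. Then $Z^r=X_0$ for $r\le N^{-4/d}$. Starting there, we move linearly from $Z^{r/2}$ to $Z^r$ in time
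\[
\tau_r=Nr^{d+2-\beta},
\]
for increasing $r\le r_0$. Call this \emph{stage $r$}. There are $O(\log N)$ stages.

In stage $r$ we have $|z_{ij}|\ge\frac12\max(r,|x_{ij}|)$. Indeed, within an $(r/2)$-cluster the displacements are ordered like the first coordinates and differ by at least $r/2$. For other pairs, $|x_{ij}|>5Kr$ and the displacements differ by at most $Kr$. Only points with $r_i\le10Kr$ move, so
\[
\|Z^r-Z^{r/2}\|^2\le CN^{1+\eps}r^{d+2}.
\]
If a configuration has boundedly many points in each ball of radius $\varrho$, comparison with the integral of $|x|^{-s-\beta}$ gives
\begin{equation}\label{sep}
\frac1N\sum_{j:\,|x_{ij}|\ge\varrho}|x_{ij}|^{-s-m}\le\frac{C\varrho^{\beta-m}}{N\varrho^d},\qquad m=1,2 .
\end{equation}
Applied to $Z$ with $\varrho=r/2$, this shows $\Lambda\le C/\tau_r$. Applied to $X_0$ with $\varrho=r_0$, it shows
\[
|\nabla_iH(Z)|\le CN^{-1}\max(r,r_i)^{-s-1}+CN^{d\eps}r_0^{\beta-1},
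\]
where $r_i$ refers to $X_0$. Summing dyadically with the bound on $\cN_r$, we get $\|\nabla H(Z)\|^2\le CN^{d\eps-1}r^{2\beta-d-2}$. The action of stage $r$ is therefore at most $CN^{d\eps}r^\beta$.

Finally, match $Z^{r_0}$ optimally to $A\Sigma_J$ and move linearly in time $\tau_{r_0}$. We count this as a second stage $r_0$. By monotonicity of the matching, the points stay $cr_0$-separated, so \eqref{sep} gives the same bounds on $\Lambda$ and $\nabla H$. The distance travelled is at most $CN^{-1/d+\eps}$. For small $\eps$, the total action of Step 2 is at most $CN^{(d+4)\eps}r_0^\beta\to0$, and its duration tends to zero.

\step3{From $A\Sigma_J$ to $A\Sigma$}
We run the paths $A\Sigma_j(w)$ backwards. The force on an agent from its own coset vanishes, since $W$ is even and $A$ is linear. The other cosets coming from the same translate contribute at most
\[
\frac CN\sum_{z'\in(n_j^{-1}\Z/\Z)^k\setminus0}(|z'|+w)^{-s-1}\le\frac{Cn_j^k}N\Big(w+\frac1{n_j}\Big)^{k-s-1}.
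\]
The remaining agents contribute at most $CM_j^{k-d}\sum_{z''\ne0}|z''|^{k-s-1}\le CM_j^{1-\beta}$. Let $f_j(w)\ge1$ be the sum of these two bounds, and move with $|\dot w|=f_j(w)$. The total time is at most $\sum_j1/M_{j+1}\to0$. The action is at most
\[
C\sum_j\int_0^{1/M_{j+1}}f_j\,dw\le C\sum_j\Big(\frac{n_j^sl_n}N+M_j^{-\beta}\Big)\le C .
\]
Throughout, the minimal distance is at least $c/n$. The same sums with exponent $s+2$ give $\Lambda\le Cn^{s+2}/N+CM_J^2\le C/\nu_N^*$.

\step4{Bending and holding}
In unit time, interpolate $(p,q)$ linearly from $(\mathrm{id},\mathrm{id})$ to the curve of Lemma~\ref{lem:arch}. Velocities are bounded, and so are forces, by Lemma~\ref{lem:force}. From then on keep $Z=Y(\Sigma)$. By Lemmas~\ref{lem:force} and~\ref{lem:arch},
\[
\|\nabla H(Y(\Sigma))\|\to0,\qquad\mu_{Y(\Sigma)}\to\bar\rho .
\]
The maps involved are uniformly bi-Lipschitz, so the bounds on the minimal distance and on $\Lambda$ from Step 3 persist. Altogether, $Z_t=Y(\Sigma)$ for $t\ge2$, and the action on $[0,T]$ is at most $C+o(1)$.

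\step5{The noise}
Let $D$ be the Ornstein--Uhlenbeck process
\[
dD=-D\,dt/\nu_N^*+\sqrt{2\nu_N}\,dB,\qquad D_0=0 .
\]
It is independent of $X_0$, and $\E\|D_t\|^2\le C\nu_N\min(t,\nu_N^*)$. The control
\[
F=-\nabla H(X)-\dot Z+D/\nu_N^*
\]
produces $X=Z+D$. We use it until $\max_i|D^i|$ first reaches a quarter of the minimal distance in $Z$. After that time, and off the event of Step 2, we take $F=0$.

With probability tending to one, this time does not occur before $T$. Indeed, stage $r$ ends by time $C\tau_r$. Gaussian tail bounds show that, with probability tending to one, $\max_i|D^i|\le\sqrt{\nu_N\tau_r}\log N$ during every stage $r$, and $\max_i|D^i|\le\nu_N^*\log N$ on $[0,T]$. The first bound is $o(r)$, because $\nu_N\tau_r/r^2\le C\nu_N^*N^{\beta/d}\le CN^{-1/d}$. The second is $o(1/n)$.

While the control is active, Schur's test gives $\|\nabla H(X)-\nabla H(Z)\|\le C\Lambda\|D\|$. Hence
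\[
\E\int_0^T\|F\|^2dt\le C+o(1)+C\,\E\int_0^T\big(\Lambda^2+(\nu_N^*)^{-2}\big)\|D\|^2dt\le C+o(1)+C\nu_N\log N+CT\frac{\nu_N}{\nu_N^*}.
\]
Since $L(\bar\rho)=0$, the expected running cost is at most $2\sup L+o(1)$. The proposition follows.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec:proof}

Let $\cC^r$ be defined like $\cC$, with the kernel multiplied by a continuous cutoff with values in $[0,1]$ that vanishes for $|x-y|\le r/2$ and equals one for $|x-y|\ge r$. For smooth $v$, the function $\cC^r(v,\cdot)$ is bounded and continuous on $\cP(\T^d)$, and
\begin{equation}\label{cut}
|\cC(v,\mu)-\cC^r(v,\mu)|\le C\|\nabla v\|_\infty\,\cE_r(\mu).
\end{equation}

\step1{Compactness and the lower bound in {\rm(a)}}
By It\^o's formula, $\mu^N$ satisfies \eqref{weak} with viscosity $\nu_N$, initial value $\mu_0^N$, and $F\rho\,dt$ replaced by $\mathcal J^N=\frac1N\sum_iF^i\delta_{X^i}dt$, up to a martingale with quadratic variation $O(1/N)$. By \eqref{cut} and Proposition~\ref{prop:nc}(ii), the expected modulus of continuity of $t\mapsto\int\varphi\,d\mu_t^N$ at scale $\tau$ is asymptotically at most $C_r\tau+C\sqrt\tau+Cr^\alpha$, for every $r$. Hence $(\mu^N,\mathcal J^N)$ is tight.

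Take an almost surely convergent representation of a subsequence, with limit $(\rho,\mathcal J)$. The functional $\int|d\mathcal J/d(\rho_tdt)|^2d\rho_tdt$ is lower semicontinuous. This gives $\mathcal J=F\rho\,dt$ and \eqref{liminf}. Passing to the limit with the kernels $\min(|x|^{-s},m)$, whose diagonal contributes $m/N$, shows that $\rho_t$ is non-atomic for a.e.\ $t$ and that $\E\int_0^T\cE(\rho_t)dt<\infty$. Using \eqref{cut} and Proposition~\ref{prop:nc}(ii) again, we get
\begin{equation}\label{conv}
\E\int_0^T|\cC(v_t,\mu^N_t)-\cC(v_t,\rho_t)|\,dt\to0
\end{equation}
for every smooth $v$. So $(\rho,F)$ is almost surely a weak solution. Comparison with $F=0$ shows that nearly optimal controls have bounded cost. Therefore $V\le\liminf V_N$.

\step2{Smooth trajectories are attained}
We use the modulated free energy of Bresch, Jabin and Wang \cite{BJW}. Let $(\rho,F)$ be a smooth solution with $\rho>0$. Then $\partial_t\rho+\div(\rho u)=0$, where $u=-\nabla W\star\rho-F-\nu\nabla\log\rho$. Apply the feedback $F^i=(F+(\nu-\nu_N)\nabla\log\rho)(t,X^i)$, and set
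\[
\mathcal H_t(X)=\frac12\iint_{x\ne y}W(x-y)\,d(\mu_X-\rho_t)\,d(\mu_X-\rho_t),\qquad\mathcal R_t(X)=\cC(u_t,\mu_X-\rho_t).
\]
Direct differentiation gives $(\partial_t+\sum_iu(x_i)\cdot\nabla_i)\mathcal H=\mathcal R$. The drift of agent $i$ equals $u(x_i)+\nu_N\nabla\log\rho(x_i)-N\nabla_i\mathcal H$. We claim that
\begin{equation}\label{mod}
\E\mathcal H_t(X_t)\le\E\mathcal H_0(X_0)+\E\int_0^t\mathcal R_\tau(X_\tau)\,d\tau .
\end{equation}

For $\nu_N=0$ this is the chain rule. For $\nu_N>0$, the function $G=\rho^{\otimes N}e^{-N\mathcal H/\nu_N}$ has Fokker--Planck flux $(u(x_i)G)_i$. It therefore solves the Fokker--Planck equation of the system on $\Omega_N$ with the additional term $-N\mathcal RG/\nu_N$. Start the process from $G_0$, weight it by $\exp(-\frac N{\nu_N}\int_0^t\mathcal R)$, and kill it on leaving a smooth relatively compact subdomain of $\Omega_N$. By the maximum principle its density is at most $G_t$. Testing against $e^{N\mathcal H_t/\nu_N}$ and exhausting $\Omega_N$ gives
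\[
\E\exp\Big(\frac N{\nu_N}\Big[\mathcal H_t(X_t)-\mathcal H_0(X_0)-\int_0^t\mathcal R\,d\tau\Big]\Big)\le1 ,
\]
and \eqref{mod} follows from Jensen's inequality.

Let $\mu$ be a limit of $\mu^N$ as in Step 1, and put $y(t)=\frac12\E\sum_k\hat W(k)|\hat\mu_t(k)-\hat\rho_t(k)|^2$. Then $y\in L^1(0,T)$. We have $\E\mathcal H_0=O(1/N)$. Lower semicontinuity, \eqref{conv} and \eqref{mod} thus give
\[
y(t)\le\E\int_0^t\cC(u_\tau,\mu_\tau-\rho_\tau)\,d\tau .
\]
For a smooth function $f$ with mean zero,
\[
\cC(u,f)=\pi i\sum_{k,k'\ne0}\hat u(k'-k)\cdot\big(k\hat W(k)-k'\hat W(k')\big)\hat f(k)\overline{\hat f(k')} .
\]
Considering separately the cases $|k-k'|\le|k|/2$ and $|k-k'|>|k|/2$, we find
\[
|k\hat W(k)-k'\hat W(k')|\le C|k-k'|^{d+1}\big(\hat W(k)\hat W(k')\big)^{1/2}.
\]
Young's inequality gives the commutator estimate $|\cC(u,f)|\le C_u\sum_k\hat W(k)|\hat f(k)|^2$. It extends by mollification to differences of probability measures of finite energy. Hence $y(t)\le C\int_0^ty$, and $y\equiv0$.

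So $\mu^N\to\rho$ in probability. The feedbacks converge uniformly to $F$, so the costs converge. Therefore $\limsup V_N\le V^{\rm reg}$, and (a) is proved.

\step3{Proof of {\rm(b)}}
Let $\bar\rho$ be given by Proposition~\ref{prop:hold}, which also gives the bound on $V_N$. It remains to bound $V$ from below when $\nu=0$. Let $h=W\star\bar\rho$. Since $\bar\rho$ is positive and not constant,
\[
D_0:=\cC(\nabla h,\bar\rho)=\int|\nabla h|^2\bar\rho>0 .
\]
Let $T\ge1$, and let $(\rho,F)$ be a weak solution with total cost $S\le T$. By \eqref{cut} and Proposition~\ref{prop:nc}(i), we can fix $r$, depending only on $d$ and $s$, such that
\[
\int_0^T|(\cC-\cC^r)(\nabla h,\rho_t)|\,dt\le\frac{D_0T}4,\qquad\cC^r(\nabla h,\bar\rho)\ge\frac{3D_0}4 .
\]
The set $\cP(\T^d)$ is compact, and $L\ge0$ vanishes only at $\bar\rho$. Hence $\cC^r(\nabla h,\cdot)\ge D_0/2-CL$ on $\cP(\T^d)$. Taking $\varphi=h$ in \eqref{weak}, we obtain
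\[
\frac{D_0T}4-CS\le\int_0^T\cC(\nabla h,\rho_t)\,dt\le C+C\sqrt{TS}.
\]
This forces $S\ge cT$ once $T\ge T_0$. Thus $V(T)\ge\min(c,1)T$, which completes the proof.\qed

\end{document}
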